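\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,braket,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rk}{rk}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\allowdisplaybreaks

\title{Minimum Channel Dimension and Sharper Singleton Bounds for Entanglement-assisted Classical Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Singleton bound $k\le(1+c/n)(n-d+1)$ for entanglement-assisted classical codes is known to be attained by space-sharing. The general construction uses a channel dimension $q\ge n^r$, where $c/n=s/r$ in lowest terms, and it was left open how small $q$ can be. For $2\le d\le n$, $0\le c\le n$ and arbitrary encoders, we prove that the bound can be attained only if $q$ is a perfect $r$-th power. If $2^{r+s}\ge n-1$, which holds for all but at most $(\log_2 n)^2$ values of $c$, then every $r$-th power works, and the minimum dimension is exactly $2^r$. We also prove a stronger Singleton bound that depends on $q$. For $c\ge1$, some $q=O(n^42^{n/c})$ comes within seven bits of the original bound, while a bounded gap requires $q=\Omega(2^{n/c})$ when $d/n$ stays away from $0$ and $1$. For fixed $n$, $d$ and $0<c<n$, the gap in bits tends to zero as $q\to\infty$ through all integers.
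\end{abstract}

\section{Introduction}
In an $[n,k,d;c]_q$ entanglement-assisted classical communication (EACC) code \cite{PG}, one of $q^k$ messages is encoded into $n$ quantum systems of dimension $q$, using $c$ maximally entangled pairs of the same dimension. The message must survive any $d-1$ erasures. Such codes obey the EACC Singleton bound \cite{PG,MW},
\begin{align}\label{eq:singleton}
 k\le k^*:=(1+c/n)(n-d+1).
\end{align}
Prasad and Grassl \cite{PG} left open whether \eqref{eq:singleton} is tight. Building on the space-sharing argument of Sun and Jafar \cite{SJ}, Yao, Prasad, Grassl, Jafar and Sun \cite[Thm.~1]{Yao} showed that it is attained for some $q$. With $c/n=s/r$ in lowest terms, their general construction takes $q=\bar q^{\,r}$ for a prime power $\bar q\ge n$. They pose saturation with smaller $q$ as an open direction. The only evident restriction is that $q^{k^*}$ must be an integer, which says nothing when $k^*$ is an integer.

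In this letter we study this question for $2\le d\le n$ and $0\le c\le n$. We first show that saturation forces $q$ to be an $r$-th power, and that this condition is sufficient when $2^{r+s}\ge n-1$ (Theorem~\ref{thm:exact}). For coprime $n$ and $c$, the dimension thus drops from at least $n^n$ to $2^n$, and no smaller dimension is possible. We then replace \eqref{eq:singleton} by a stronger bound that depends on $q$ (Theorem~\ref{thm:bound}). Finally, we consider approximate saturation. For $c\ge1$ and $d/n$ bounded away from $0$ and $1$, the least dimension that comes within seven bits of \eqref{eq:singleton} is $2^{n/c}$ up to a factor polynomial in $n$ (Theorem~\ref{thm:approx}). For fixed $n$, $d$ and $0<c<n$, the optimal number of messages is $(1-o(1))q^{k^*}$ as $q\to\infty$ (Theorem~\ref{thm:asym}), whereas the estimate in \cite[Sec.~III-C]{Yao} is $2^{-rk^*}q^{k^*}$.

\section{Problem Formulation}
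\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $Q_T=(Q_i)_{i\in T}$ and $x_T=(x_i)_{i\in T}$. Logarithms and the von Neumann entropy $H(\cdot)$ are in base $2$. The rank of an operator is denoted by $\rk$, the identity by $\id$, and
\[
 \ket{\Phi_e}=\frac1{\sqrt e}\sum_{x=0}^{e-1}\ket x\ket x .
\]
Up to local relabeling, $\Phi_{ee'}=\Phi_e\otimes\Phi_{e'}$.

Let $\alpha(N)$ be the largest size of a classical code of length $n$ and minimum distance at least $d$ over $N$ letters. A code of size $N^{n-d+1}$ is called MDS, whether or not it is linear.

\subsection{Entanglement-assisted Classical Communication (EACC)}
We use the model of \cite{Yao}. Throughout, $2\le d\le n$, $0\le c\le n$ and $q\ge2$ are integers. (For $d=1$, superdense coding attains \eqref{eq:singleton} for every $q$.) Put
\begin{gather*}
 K=n-d+1,\quad D=d-1,\quad E=q^c,\quad \lambda=q^{c/n},\\
 r=n/\gcd(n,c),\qquad s=c/\gcd(n,c),
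\end{gather*}
so that $q^{k^*}=(q\lambda)^K$.

Alice and Bob hold the two halves $A$ and $B$ of $\Phi_E$. To send $m\in\mathcal M$, Alice applies an arbitrary completely positive trace-preserving map from $A$ to $Q_1\cdots Q_n$, where each $Q_i$ has dimension $q$. The resulting state of $Q_{[n]}B$ is $\sigma^m$. Its marginal $\sigma^m_B$ equals $\id/E$. For every $K$-element set $I\subset[n]$, Bob must be able to find $m$ with certainty by measuring $Q_IB$.

Let $P_T^m$ be the projector onto the support of $\sigma^m_{Q_TB}$, extended by the identity on the other systems. The decoding requirement says that
\begin{align}\label{eq:orth}
 P_I^mP_I^{m'}=0\qquad(m\ne m',\ |I|=K).
\end{align}
In particular, for each such $I$,
\begin{align}\label{eq:pack}
 \sum_{m\in\mathcal M}\rk\sigma^m_{Q_IB}\le q^KE .
\end{align}

Given $n$, $d$, $c$, let $M_q$ be the largest possible $|\mathcal M|$ in dimension $q$. Define the gap to \eqref{eq:singleton} in bits and the set of saturating dimensions by
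\[
 \Delta_q=\log\frac{q^{k^*}}{M_q}\ge0,\qquad \mathcal Q=\{q:\Delta_q=0\}.
\]
In these terms, \cite[Thm.~1]{Yao} shows that $\mathcal Q$ is nonempty. We write $q_{\min}$ for its least element.

\section{Exact Saturation of the EACC Singleton Bound}
\begin{theorem}\label{thm:exact}
Let $2\le d\le n$ and $0\le c\le n$.
\begin{enumerate}
\item[(a)] Every $q\in\mathcal Q$ has the form $q=t^r$ with an integer $t\ge2$. If $3\le d\le n-1$, then also
\[
 t^{r+s}\ge\max\{d,\,n-d+2\}.
\]
\item[(b)] If $t\ge2$ is an integer and a classical MDS code of length $n$ and distance $d$ exists over $t^{r+s}$ letters, then $t^r\in\mathcal Q$.
\item[(c)] If $2^{r+s}\ge n-1$, or if $d\in\{2,n\}$, then
\[
 \mathcal Q=\{2^r,3^r,4^r,\dots\},\qquad q_{\min}=2^{n/\gcd(n,c)}.
\]
\end{enumerate}
\end{theorem}

For given $n$, the pair $(r,s)$ determines $c$. Hence the condition $2^{r+s}\ge n-1$ fails for at most $(\log n)^2$ values of $c$. The following statements cover those values too.

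\begin{corollary}\label{cor:exact}
For $2\le d\le n$ and $0\le c\le n$, the set $\mathcal Q$ contains all but finitely many $r$-th powers. If $3\le d\le n-1$, then
\begin{align}\label{eq:qmin}
 \max\big\{2^r,(n/2)^{r/(r+s)}\big\}\le q_{\min}\le 2^r\,n^{r/(r+s)}.
\end{align}
If $n\ge4$, $d\in\{3,n-1\}$ and $t$ is a prime power, then $t^r\in\mathcal Q$ if and only if $t^{r+s}\ge n-1$.
\end{corollary}

For a fixed ratio $c/n$ and $3\le d\le n-1$, \eqref{eq:qmin} gives $q_{\min}=\Theta(n^{1/(1+c/n)})$. We illustrate the theorem before proving it.

\subsection{Example}
Take $n=10$, $d=6$, $c=4$. Then $k^*=7$, $r=5$ and $s=2$. The general construction of \cite{Yao} combines five codes over $\mathbb F_{11}$, and has $q=11^5=161051$.

Now let $q=32$. The four entangled pairs amount to $20$ ebits, and we assign two ebits to each channel use. A $32$-dimensional system assisted by two ebits carries one of $128$ symbols. A single $[10,5,6]$ Reed--Solomon code over $\mathbb F_{128}$ therefore conveys $128^5=32^7$ messages, which gives a $[10,7,6;4]_{32}$ code.

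Although $q^7$ is an integer for every $q$, Theorem~\ref{thm:exact} shows that a $[10,7,6;4]_q$ code exists only for $q=32,243,1024,\dots$

\subsection{Proof of Theorem \ref{thm:exact}: Achievability}
We spread the entanglement evenly, as in \cite{Yao}, and reduce to a classical code by superdense coding \cite{BW}, as in \cite{BDH,PG}. The saving comes from using one code over the whole alphabet of a channel use.

\begin{lemma}\label{lem:dense}
Let $1\le e\le g$ be integers. With $\Phi_{e^n}$ and $n$ systems of dimension $g$, Alice can send $\alpha(ge)$ messages while tolerating $d-1$ erasures.
\end{lemma}
\begin{proof}
For $a\in\mathbb Z_g$ and $b\in\mathbb Z_e$, Alice can turn $\Phi_e$ into
\[
 \frac1{\sqrt e}\sum_{x=0}^{e-1}\exp(2\pi \mathrm{i}\,bx/e)\ket{x+a\bmod g}\ket x
\]
by a local isometry. These $ge$ states are orthonormal. She sends each symbol of a classical codeword in this way, with its own copy of $\Phi_e$. Bob reads every unerased symbol and decodes.
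\end{proof}

For $q=t^r$ we have $E=(t^s)^n$. Lemma~\ref{lem:dense} with $g=t^r$ and $e=t^s$ gives $M_q\ge\alpha(t^{r+s})$, which proves (b).

Extended Reed--Solomon codes are MDS codes over every prime power $N\ge n-1$. The coordinatewise product of MDS codes over $N$ and $N'$ letters is MDS over $NN'$ letters. Every maximal prime-power divisor of $t^{r+s}$ is at least $2^{r+s}$. So if $2^{r+s}\ge n-1$, then (b) applies to every $t\ge2$. For $d=2$ and $d=n$, the parity-check and repetition codes are MDS over every alphabet. Thus (c) follows once (a) is proved.

\subsection{Proof of Theorem \ref{thm:exact}: Converse}
Consider any code with $|\mathcal M|=N^K$, where $N=q\lambda$.

\noindent{\bf Integrality:} We use the averaged entropies of \cite{GHW,MW} and examine the case of equality. Fix $m$, and let $\bar H_j$ be the average of $H(Q_TB)_{\sigma^m}$ over all $T$ of size $j$. By strong subadditivity, $j\mapsto\bar H_j$ is concave. For a uniformly random $K$-set $I$,
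\begin{align}
 \log\Ex\rk\sigma^m_{Q_IB}
 &\ge\Ex\log\rk\sigma^m_{Q_IB}\label{eq:s1}\\
 &\ge\bar H_K\label{eq:s2}\\
 &\ge\tfrac Dn\bar H_0+\tfrac Kn\bar H_n\label{eq:s3}\\
 &\ge D\log\lambda.\label{eq:s4}
\end{align}
Step \eqref{eq:s1} is Jensen's inequality. Step \eqref{eq:s2} bounds entropy by the logarithm of the rank. Step \eqref{eq:s3} uses concavity. Step \eqref{eq:s4} uses $\bar H_0=n\log\lambda$ and $\bar H_n\ge0$.

The right side of \eqref{eq:pack} equals $|\mathcal M|\lambda^D$. Averaging \eqref{eq:pack} over $I$ therefore forces equality in all four steps, for every $m$. Equality in \eqref{eq:s1} makes the rank independent of $I$, so
\begin{align}\label{eq:ranks}
 \rk\sigma^m_{Q_IB}=\lambda^D\qquad(|I|=K).
\end{align}
Equality in \eqref{eq:s4} says that $\sigma^m$ is a pure state $\psi^m$. Since $0<K<n$, equality in \eqref{eq:s3} makes the concave sequence $\bar H_j$ affine. Hence $\bar H_{n-1}=\log\lambda$, and purity gives
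\[
 \sum_{i=1}^nH(Q_i)=n\bar H_{n-1}=H(B)=H(Q_{[n]}).
\]
Equality in subadditivity means that $\sigma^m_{Q_{[n]}}=\bigotimes_i\sigma^m_{Q_i}$.

Let $e_i=\rk\sigma^m_{Q_i}$. By purity and \eqref{eq:ranks}, $\prod_{i\in J}e_i=\lambda^D$ for every $D$-set $J$. As $0<D<n$, exchanging one element of $J$ shows that all $e_i$ are equal. Therefore $\lambda=e_1$ is an integer. From $q^s=\lambda^r$ and $\gcd(r,s)=1$ we get $q=t^r$ for an integer $t$, and $N=t^{r+s}$.

\noindent{\bf Structure:} The nonzero eigenvalues of $\bigotimes_i\sigma^m_{Q_i}$ all equal $1/E$. So each factor is maximally mixed on a subspace of dimension $\lambda$. By uniqueness of purifications, there is a factorization $B=B_1^m\otimes\dots\otimes B_n^m$ into $\lambda$-dimensional systems such that
\begin{align}\label{eq:product}
 \psi^m=\phi_1^m\otimes\dots\otimes\phi_n^m ,
\end{align}
where $\phi_i^m$ is a pure state of $Q_iB_i^m$ with marginal $\id/\lambda$ on $B_i^m$. This factorization may depend on $m$, so we cannot treat the code as classical.

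By \eqref{eq:product}, for fixed $m$ the projectors $P^m_{\{i\}}$ commute, and $P_T^m=\prod_{i\in T}P^m_{\{i\}}$. For $i\in T$, the normalized partial trace $q^{-1}\mathrm{Tr}_{Q_i}$ takes $P_T^m$ to $N^{-1}P^m_{T\setminus\{i\}}$. By \eqref{eq:orth} and \eqref{eq:ranks}, $\sum_mP_I^m=\id$ when $|I|=K$. Taking partial traces yields
\begin{align}\label{eq:sum}
 \sum_mP_T^m=N^{K-|T|}\,\id\qquad(|T|\le K).
\end{align}

\noindent{\bf Length bounds:} Assume $3\le d\le n-1$, that is, $2\le K\le n-2$. Fix a set $T$ of size $K-2$ and a message $m_0$, and put $\psi=\psi^{m_0}$. For $m\ne m_0$ and distinct $i,j\notin T$, \eqref{eq:orth} gives $P^m_{T\cup\{i,j\}}\psi=0$. The $d+1$ vectors $P^m_{T\cup\{i\}}\psi$, $i\notin T$, are therefore mutually orthogonal. Each is an orthogonal projection of $P_T^m\psi$, so Bessel's inequality gives
\[
 \sum_{i\notin T}\|P^m_{T\cup\{i\}}\psi\|^2\le\|P_T^m\psi\|^2 .
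\]
Summing over $m\ne m_0$ and using \eqref{eq:sum}, we obtain $(d+1)(N-1)\le N^2-1$. Thus $N\ge d$.

Next fix a set $U$ of size $K+2$, and let
\[
 \Pi^m=P_U^m+\sum_{i\in U}\big(P^m_{U\setminus\{i\}}-P_U^m\big).
\]
The summands are mutually orthogonal projectors. So $\Pi^m$ is a projector, and its normalized trace is $N^{-K-2}(1+(K+2)(N-1))$. For any $i,j\in U$, the set $U\setminus\{i,j\}$ contains a $K$-set. By \eqref{eq:orth}, it follows that $\Pi^m\Pi^{m'}=0$ for $m\ne m'$. Adding the $N^K$ traces gives $1+(K+2)(N-1)\le N^2$. Thus $N\ge K+1=n-d+2$. \hfill\qed

\begin{remark}
The two length bounds are the analogues of Bush's bounds for classical MDS codes \cite{Bush}, with $q^{1+c/n}$ as the alphabet size. For $c=0$ and $K=2$, the first corresponds to the bound of Musto and Vicary on mutually orthogonal quantum Latin squares \cite{MV}.
\end{remark}

\subsection{Proof of Corollary \ref{cor:exact}}
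A special case of Keevash's theorem \cite[Thm.~1.7]{Keevash} states the following for fixed $n,K$ and all large $N$. The complete $n$-partite $K$-uniform hypergraph with parts of size $N$ decomposes into cliques having one vertex in each part. These cliques form an MDS code over $N$ letters, so (b) gives the first claim.

The lower bound in \eqref{eq:qmin} follows from (a), since $\max\{d,n-d+2\}>n/2$. For the upper bound, apply (b) to the least power of two $t\ge n^{1/(r+s)}$. For $d\in\{3,n-1\}$, the inequality in (a) reads $t^{r+s}\ge n-1$, and extended Reed--Solomon codes give the converse. \hfill\qed

\section{A Dimension-dependent Singleton Bound}
We now quantify the loss when $\lambda$ is not an integer. For a finite set $S\subset\mathbb Z_{\ge0}^n$, let
\[
 \partial S=\binom nD^{-1}\sum_{|J|=D}\big|\{x_J:x\in S\}\big|
\]
be the average size of its $D$-dimensional projections. Order $\mathbb Z_{\ge0}^n$ by increasing value of $\sum_{i=1}^n2^{nx_i+i}$, and let $S_E$ consist of the first $E$ points. For $a\ge1$, $0\le j<n$ and $1\le b\le a$, the sets
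\begin{gather}
 \{0,\dots,a\}^j\times\{0,\dots,a-1\}^{n-j},\label{eq:box}\\
 \{0,\dots,a-1\}^n\cup\big(\{a\}\times\{0,\dots,b-1\}^{n-1}\big)\label{eq:boxplus}
\end{gather}
are initial segments of this order.

\begin{theorem}\label{thm:bound}
For $2\le d\le n$, $0\le c\le n$ and every $q\ge2$,
\begin{align}\label{eq:refined}
 M_q\le\frac{q^KE}{\partial S_E},\quad\text{that is,}\quad
 \Delta_q\ge\log\frac{\partial S_E}{E^{D/n}}.
\end{align}
\end{theorem}

Shearer's inequality \cite{CGFS} and the inequality of arithmetic and geometric means give $\partial S\ge|S|^{D/n}$. So \eqref{eq:refined} implies \eqref{eq:singleton}. The improvement can be linear in $n$, even for $q=2$, as part (a) below shows.

\begin{corollary}\label{cor:gap}
Let $2\le d\le n$.
\begin{enumerate}
\item[(a)] If $q^c<2^n$ and $j=\lfloor c\log q\rfloor$, then
\[
 \Delta_q\ge\frac{KD}{6n^2}\min\{j,n-j\}-1 .
\]
\item[(b)] For fixed $n$, $d$ and $0<c<n$,
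\[
 \limsup_{q\to\infty}\,q^{c/n}\Delta_q>0 .
\]
\end{enumerate}
\end{corollary}

\subsection{Proof of Theorem \ref{thm:bound}}
We use the theorem of Frankl, F\"uredi and Kalai \cite{FFK} in the form
\begin{align}\label{eq:FFK}
 \partial S\ge\partial S_E\qquad\text{whenever }|S|=E.
\end{align}
To match its usual statement (see \cite[Sec.~3]{Froh}), identify $x$ with the set $\{nx_i+i:i\in[n]\}$. Our order is then the colored reverse lexicographic order, and $\binom nD\partial S$ counts the $D$-element faces of the $n$-colored complex generated by $S$.

We pass from subspaces to point sets by the standard device of leading terms. Order a product basis lexicographically. The \emph{leading index} of a nonzero vector is the largest index with a nonzero coefficient. By Gaussian elimination, the number of leading indices occurring in a subspace equals its dimension.

Fix $m$ and purify $\sigma^m$ with a system $W$. Let $V$ be the support of the marginal on $Q_{[n]}W$. Then $\dim V=\rk\sigma^m_B=E$. Index the product basis of $Q_{[n]}W$ by $(x,z)$, with $x\in\{0,\dots,q-1\}^n$ and integers $z\ge0$. Let $X$ be the set of the $E$ leading indices of $V$, and put
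\[
 S=\{(x_1+qz,\dots,x_n+qz):(x,z)\in X\}.
\]
Then $|S|=E$.

Let $|J|=D$ and $I=[n]\setminus J$, and let $V_J$ be the support of the marginal on $Q_JW$. We have $V\subseteq Q_I\otimes V_J$. If $v\in V$ has leading index $(x,z)$, then $(\bra{x_I}\otimes\id)v$ lies in $V_J$ and has leading index $(x_J,z)$. Hence
\begin{align*}
 \rk\sigma^m_{Q_IB}=\dim V_J&\ge|\{(x_J,z):(x,z)\in X\}|\\
 &=|\{y_J:y\in S\}|,
\end{align*}
where the last equality uses $J\ne\emptyset$. By \eqref{eq:FFK}, the average of $\rk\sigma^m_{Q_IB}$ over $I$ is at least $\partial S_E$. This holds for every $m$, so averaging \eqref{eq:pack} over $I$ proves \eqref{eq:refined}. \hfill\qed

\subsection{Proof of Corollary \ref{cor:gap}}
(a) By \eqref{eq:box}, $S_E$ contains $\{0,1\}^j\times\{0\}^{n-j}$. So $\partial S_E\ge\Ex\,2^{\xi}$, where $\xi=|J\cap[j]|$ for a uniformly random $D$-set $J$.

Form $w=\min\{j,n-j\}$ disjoint pairs, each with one element in $[j]$ and one outside. Let $\nu$ count the pairs that meet $J$ in exactly one element. Then $\Ex\,\nu=2wKD/(n(n-1))$. Let $\mathcal F$ record the unpaired elements of $J$ and the size of the intersection of $J$ with each pair. Given $\mathcal F$, these $\nu$ pairs contribute independent fair bits to $\xi$. Therefore
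\[
 \Ex[2^\xi\mid\mathcal F]=2^{\Ex[\xi\mid\mathcal F]}(9/8)^{\nu/2}.
\]
By Jensen's inequality and $\log(9/8)>1/6$,
\[
 \log\partial S_E\ge\frac{jD}n+\frac{wKD}{6n^2}.
\]
Since $\log E<j+1$, the claim follows from \eqref{eq:refined}.

(b) Let $b\to\infty$ and $a=2b$. Take the least $q$ with $q^c\ge a^n+b^{n-1}$. As $c<n$, we have $1/q=o(1/a)$, and so
\[
 E=a^n\big(1+(2^{1-n}+o(1))/a\big).
\]
The set $S_E$ contains \eqref{eq:boxplus}, which gives $\partial S_E\ge a^D+\frac Dnb^{D-1}$. Thus
\[
 \frac{\partial S_E}{E^{D/n}}\ge1+\frac Dn\cdot\frac{2^{1-D}-2^{1-n}-o(1)}a .
\]
The claim follows because $D<n$ and $a\sim q^{c/n}$. \hfill\qed

\section{Approximate Saturation}
Exact saturation needs $q\ge2^{n/\gcd(n,c)}$. If a few bits may be lost, the exponent becomes $n/c$.

\begin{theorem}\label{thm:approx}
Let $2\le d\le n$ and $1\le c\le n$.
\begin{enumerate}
\item[(a)] There is a dimension $q\le Cn^42^{n/c}$ with $\Delta_q<7$, where $C$ is an absolute constant.
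\item[(b)] Let $\epsilon>0$ and $\Delta\ge0$. If $\epsilon n\le d-1\le(1-\epsilon)n$ and $\Delta_q\le\Delta$, then $q\ge2^{n/c}/C'$, where $C'$ depends only on $\epsilon$ and $\Delta$.
\end{enumerate}
\end{theorem}

For instance, if $n$ is odd and $c=(n-1)/2$, then $q_{\min}=2^n$, yet some $q=O(n^4)$ loses fewer than seven bits over the whole block.

\subsection{Reducing the Schmidt Rank}
Lemma~\ref{lem:dense} needs the state $\Phi_{e^n}$. When $e^n$ does not divide $E$, this state is not a tensor factor of $\Phi_E$. We extract it exactly, by a measurement whose outcome Alice reports to Bob. The measurement is the modulated spectral tetris construction of Casazza, Fickus, Mixon, Wang and Zhou \cite{CFMWZ}, which we reproduce.

\begin{lemma}\label{lem:header}
Let $1\le e\le g$ and $R\ge2e^n$ be integers. Suppose that Alice and Bob have $\Phi_R$ and $n$ channel uses of dimension $g$. Suppose that, with separate resources, Alice can send a header with $L$ values that survives $d-1$ erasures. Then she can send $\lfloor L/6\rfloor\,\alpha(ge)$ messages while tolerating $d-1$ erasures.
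\end{lemma}
\begin{proof}
Put $E'=e^n$. Partition the Schmidt basis into blocks with sizes in $[2E',4E')$. Both parties measure the block and get the same result. We may thus assume that $\rho=R/E'\in[2,4)$.

Let $u_1,\dots,u_{E'}$ be the standard basis of $\mathbb C^{E'}$, and let $u_0=0$. For $0\le a\le E'$ write $a\rho=p_a+f_a$ with $p_a=\lfloor a\rho\rfloor$. Note that $f_0=f_{E'}=0$ and $2\le p_a-p_{a-1}\le4$. Define an $E'\times R$ matrix $F$ as follows. For $a\in[E']$, the first two of the columns $p_{a-1}+1,\dots,p_a$ are
\[
 \sqrt{f_{a-1}/2}\;u_{a-1}\pm\sqrt{1-f_{a-1}/2}\;u_a ,
\]
and the others equal $u_a$. All columns are unit vectors. In $FF^\dagger$ the cross terms cancel, and the $a$-th diagonal entry is $p_a-p_{a-1}-f_{a-1}+f_a=\rho$. So $FF^\dagger=\rho\id$.

Each row of $F$ is supported on at most six consecutive columns. Distinct columns whose indices agree modulo $6$ are therefore orthogonal. With $Z=\mathrm{diag}(\exp(2\pi\mathrm i\,x/6))_{x\in[R]}$ and $F_j=FZ^j/\sqrt6$, it follows that $\sum_{j=0}^5F_j^\dagger F_j=\id$.

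Alice measures with the Kraus operators $F_j$. Given the outcome $j$, the shared state is pure, and her marginal is proportional to $FF^\dagger$. The state is thus $\Phi_{E'}$, up to an isometry on Bob's side that is determined by $j$. The header carries $j$ and one of $\lfloor L/6\rfloor$ further values. Bob reads it and undoes the isometry. Lemma~\ref{lem:dense} supplies the factor $\alpha(ge)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}
(a) Let $h$ be the power of two with $4n\le h<8n$. Put $\eta=h$ if $2c\ge n$, and $\eta=1$ otherwise. Let $Y=C_0n^4$ for a large absolute constant $C_0$, and define $y(e)=(2(\eta e)^n)^{1/c}$.

We have $y(1)\le2h^2<Y$. Let $e\ge2$ be the least integer with $y(e)\ge Y$. Then $y(e)\le2^{n/c}y(e-1)<2^{n/c}Y$. Let $q$ be the least multiple of $h^2$ with $q\ge y(e)$. Since $h^2/Y\le1/(2n)$, we have $q\le(1+\frac1{2n})y(e)$. Hence $q\le2C_0n^42^{n/c}$ and
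\begin{align}\label{eq:window}
 2(\eta e)^n\le E\le4(\eta e)^n .
\end{align}
Put $g=q/h$. If $\eta=h$, then $he\le\lambda\le q$. If $\eta=1$, then $e\le\lambda\le\sqrt q\le q/h$. So $e\le g$ in both cases. Moreover, $\eta^n$ divides $E$, because $h^2$ divides $q$ and $2c\ge n$ when $\eta=h$.

Write $Q_i=\mathbb C^h\otimes\mathbb C^g$ and $\Phi_E=\Phi_{\eta^n}\otimes\Phi_{E/\eta^n}$. By Lemma~\ref{lem:dense} and a Reed--Solomon code, the first factors carry a header with $(h\eta)^K\ge8$ values. Lemma~\ref{lem:header} applies to the second factors by \eqref{eq:window}. It gives $M_q\ge(h\eta)^K\alpha(ge)/12$.

For all sufficiently large $x$ there is a prime in $[x-x^{0.525},x]$ \cite{BHP}. Since $ge\ge C_0n^3/8$, for large $C_0$ there is a prime $p\ge n$ with $(1-\frac1{2n})ge\le p\le ge$. Thus $\alpha(ge)\ge p^K\ge(ge)^K/2$. With \eqref{eq:window},
\[
 M_q\ge(q\eta e)^K/24\ge(q\lambda)^K/96 ,
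\]
so $\Delta_q\le\log96<7$.

(b) If $E\ge2^n$, there is nothing to prove. Otherwise let $j=\lfloor\log E\rfloor$. Corollary~\ref{cor:gap}(a) gives $\min\{j,n-j\}\le w_0:=6(\Delta+1)/\epsilon^2$. If $n-j\le w_0$, then $q\ge2^{(n-w_0)/c}\ge2^{-w_0}2^{n/c}$.

In the remaining case $q\le E<2^{w_0+1}$, and it suffices to bound $n$ in terms of $\epsilon$ and $\Delta$. For $d=2$ we have $n\le1/\epsilon$. For $d\ge3$, take a code of size $M_q$ and fix a set $U$ of size $K+2$. For each $m$ choose a nonzero vector $v^m$ in the support of $\sigma^m_{Q_UB}$, with leading index $(x,b)$. For $i\in U$, pick $y_i\ne x_i$ and apply $\ket{y_i}\!\bra{x_i}$ on $Q_i$ to obtain a vector $v^m_i$. Its leading index is $(x,b)$ with $x_i$ replaced by $y_i$. So these $K+2$ vectors are linearly independent.

For $m\ne m'$, the vectors $v^m_i$ and $v^{m'}_{i'}$ are orthogonal, by \eqref{eq:orth} applied to a $K$-set $I\subseteq U\setminus\{i,i'\}$. Therefore $(K+2)M_q\le q^{K+2}E$. Since $M_q\ge2^{-\Delta}q^K$, we conclude that $\epsilon n\le K\le2^\Delta E^3<2^{\Delta+3w_0+3}$. \hfill\qed

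\subsection{Vanishing Gap for Large $q$}
The estimate in \cite[Sec.~III-C]{Yao} amounts to $\Delta_q\le rk^*$ for large $q$. In fact the gap tends to zero, although for $0<c<n$ it is positive outside the sparse set of $r$-th powers.

\begin{theorem}\label{thm:asym}
Fix $2\le d\le n$ and $0<c<n$. As $q\to\infty$ through all integers,
\[
 \Delta_q=O(q^{-\gamma}),\qquad \gamma=\frac{D}{n^2}\min\{c,\,K(n-c)\}.
\]
\end{theorem}

By Corollary~\ref{cor:gap}(b), no exponent larger than $c/n$ is possible. To avoid the constant loss in Lemma~\ref{lem:header}, Alice sets aside a small part of the Schmidt basis that depends on the message. If her measurement lands in that part, its location tells Bob some of the message, so few header values need to be reserved for this event.

\begin{proof}
Implied constants depend on $n,d,c$, and $q$ is large. An integer congruent to $1$ modulo $n!$ has no prime factor up to $n$, so MDS codes exist over that many letters. Hence $\alpha(N)=N^K(1-O(1/N))$.

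Let $h$ be the power of two with $q/(4\lambda)<h\le q/(2\lambda)$, and let $g=\lfloor q/h\rfloor$. Then $h\ge n$, $g\ge\lambda$ and $hg\ge q(1-1/\lambda)$. We use a subspace $\mathbb C^h\otimes\mathbb C^g$ of each $Q_i$. The first factors carry a header with $L=h^K$ values, without entanglement. Set
\[
 \tau=\min\{L,\lambda\},\quad e=\lfloor\lambda(1-1/\tau)\rfloor,\quad R=E-e^n .
\]
Then $\tau^{D/n}=\Theta(q^\gamma)$. Also $1-2/\tau\le e/\lambda\le1-1/\tau$, and so $E/\tau\le R\le2nE/\tau$. Choose $v=\lfloor E/R\rfloor=\Theta(\tau)$ disjoint subsets $X_0,\dots,X_{v-1}$ of the Schmidt basis, each of size $R$.

Let $e'=\lfloor(R/2)^{1/n}\rfloor=\Theta(\lambda\tau^{-1/n})$. Both $e$ and $e'$ lie in $[1,g]$. Reserve
\[
 L_1=6\left\lceil\Big\lceil\frac Lv\Big\rceil\frac{\alpha(ge)}{\alpha(ge')}\right\rceil
\]
header values. Since $v\le\tau\le L$ and $\alpha(ge)/\alpha(ge')=\Theta(\tau^{K/n})$, we have $L_1=O(L\tau^{-D/n})$.

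\noindent{\bf Encoding:} A message is a pair $(\ell,\mu)$ with $0\le\ell<L-L_1$ and $\mu\in[\alpha(ge)]$. Alice measures whether her basis index lies in $X_{\ell\bmod v}$. If it does not, the shared state is $\Phi_{e^n}$ on the complement of this set. She then sends the unreserved header $\ell$, and sends $\mu$ by Lemma~\ref{lem:dense}. If it does, the shared state is $\Phi_R$ on $X_{\ell\bmod v}$. She then sends $(\lfloor\ell/v\rfloor,\mu)$ by Lemma~\ref{lem:header}, using $e'$ and the reserved header values. This is possible because $(L_1/6)\alpha(ge')\ge\lceil L/v\rceil\alpha(ge)$.

\noindent{\bf Decoding:} Bob first reads the header, which does not involve $B$. An unreserved header gives him $\ell$, hence the subspace that carries $\Phi_{e^n}$, and he decodes $\mu$. If the header is reserved, he measures which $X_i$ contains his basis index. The outcome is $\ell\bmod v$ with certainty, so the state is not disturbed. He then decodes $(\lfloor\ell/v\rfloor,\mu)$. In both cases he recovers the message without error.

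Since $hge\ge q\lambda(1-3/\tau)$, we obtain
\[
 M_q\ge(L-L_1)\,\alpha(ge)\ge(q\lambda)^K\big(1-O(\tau^{-D/n})\big).\qedhere
\]
\end{proof}

\section{Discussion}
We have addressed the question in \cite{Yao} of how small the channel dimension of an EACC code meeting the Singleton bound can be. For $2\le d\le n$, such a code must, for each message, divide the entanglement into $n$ equal parts of integer Schmidt rank. When $2^{r+s}\ge n-1$ or $d\in\{2,n\}$, this is the only obstruction, and $q_{\min}=2^{n/\gcd(n,c)}$. Theorem~\ref{thm:bound} bounds from below the loss caused by an uneven division, and Theorems~\ref{thm:approx} and~\ref{thm:asym} show when that loss can be made small.

Two questions remain. First, for the at most $(\log n)^2$ values of $c$ with $2^{r+s}<n-1$ and for $3\le d\le n-1$, we determine $\mathcal Q$ in general only up to finitely many $r$-th powers. We do not know whether a saturating code always implies a classical MDS code over $q^{1+c/n}$ letters. Already for $c=0$ and $K=2$, this is close to the problem of comparing quantum and classical orthogonal Latin squares \cite{MV,BS}. Second, the best exponent in Theorem~\ref{thm:asym} lies between $\gamma$ and $c/n$, and its exact value is open.

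\end{document}
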